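\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ln}{\mathbb L_n}
\newcommand{\vin}{v_{\rm in}}
\newcommand{\vout}{v_{\rm out}}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sS}{\mathsf S}
\newcommand{\sD}{\mathsf D}

\title{\bf Scalable co-design of lossy multi-hop control networks\\ on the planar grid by aperiodic scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Multi-hop Control Network each relay forwards, in its time slot, a fixed linear combination of the data it last received. We ask whether such relays can close a control loop over arbitrarily many hops when packets are lost independently with probability $p$ and lost data count as zero. We prove that they can, between opposite corners of an $n\times n$ grid, for $p$ below an absolute constant. We give an explicit four-slot scheduling, aperiodic in space, under which plain averaging emulates a lossless delay line whose latency is within a factor $1+O(p^2)$ of the minimum. As $n$ grows at fixed total latency, every strictly proper LTI controller that stabilizes an LTI plant through such delay lines also stabilizes it through the lossy network, with the same limiting response. For first-order plants and a fixed slot duration, the largest pole that any co-design can stabilize is of order $(\log n)/n$, and our scheduling attains this order. By contrast, for every $p>0$ the stabilizable poles are exponentially small in $n$ if all paths have the same delay, if the routing width and the frame length are bounded, or if the design is spatially periodic with positive weights.
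\end{abstract}

\section{Introduction}\label{secIntro}

A Multi-hop Control Network (MCN) closes a feedback loop through wireless relays that transmit according to a time-slotted scheduling \cite{Alur}. In the architecture of \cite{DDS,SDD}, the same data travel along many paths and are merged by linear combination. The relays need no timestamps, acknowledgments or reordering, and redundancy alone is expected to protect the loop against packet losses. Since every hop adds new losses, it is not clear that this idea survives in a large network.

Smarra, D'Innocenzo and Di Benedetto \cite{SDD} formulated the co-design of controller, weights and scheduling for this architecture. Their problem is convex when all paths have the same delay. They showed on an example that several delays can perform better, and selected the scheduling by exhaustive search. Losses motivate their model but do not enter its cost. Later work \cite{SDD15,SDD17,DiGirolamo} optimizes the use of a given set of lossy routes, and does not describe what is achievable as the number of hops grows. Linear networks with random link gains also appear in \cite{Elia,Pajic}. Relays that detect losses and use timestamps form a different and more powerful class \cite{Gupta}.

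Known results on large networks of simple noisy nodes are mostly negative in low dimension. Linear relaying is limited by effective resistance \cite{Elias}, which is unbounded in the plane. Lattice consensus loses coherence in dimensions one and two \cite{Bamieh}, and without a conservation law it has no margin against multiplicative noise in low dimension \cite{Allegra}. Several homogeneous broadcasting rules on the planar grid forget their input \cite{MMP,JM}. None of these works treats the link delays as design variables.

In this paper we show that the choice of these delays decides whether a planar MCN is scalable. We consider an $n\times n$ grid with slot duration $\Delta$, which no data can cross in less than $\tau=2n\Delta$, and prove the following.
\begin{enumerate}
\item For every positive loss probability, three natural classes of designs can stabilize only poles whose real part is exponentially small in $n$, whatever the controller (Theorem \ref{thmConverse}). They are the single-delay designs, on any planar deployment of bounded density; the designs of bounded width and frame length; and the spatially periodic designs with positive weights.
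\item For $p$ below an absolute constant, one explicit scheduling makes the network equivalent to a lossless delay $(1+O(p^2))\tau$, in the limit $n\to\infty$ with $\tau$ fixed (Theorem \ref{thmMain}). It does not depend on the plant. Co-design then reduces to the classical design of a controller for a plant with dead time.
\item In the same range of $p$, this scheduling attains the largest stabilizable pole of a first-order plant up to a constant factor, among all schedulings, weights and controllers (Theorem \ref{thmPole}).
\end{enumerate}

Losses compound when two copies of a sample cross the same link in the same frame. Our scheduling separates the copies in time faster than diffusion would, so that the expected number of such encounters stays bounded. Several ingredients come from other fields. Counting encounters is the second moment method for directed polymers \cite{Bolthausen}. Benjamini, Pemantle and Peres \cite{BPP} showed that superdiffusive paths can make encounters rare in $\Z^3$, using paths with long memory. Relays cannot remember the history of their data, so we generate superdiffusion with lanes of different speeds, as in stratified flow \cite{MdM}. Our decay estimate is a discrete counterpart of enhanced dissipation by rough shear flows, and follows the resolvent approach of \cite{Wei,CCW}. The negative results use cutsets as in \cite{NW} and a form of the uncertainty threshold principle \cite{AKG,Elia}.

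Section \ref{secModel} defines the MCN, and Section \ref{secNoise} describes how losses act on it. Section \ref{secCoDesign} states the co-design problem and proves the three theorems.

\section{Modeling of MCN with lossy links}\label{secModel}

We use the data flow of \cite{SDD}, with a random gain on each transmission.

\begin{definition}
A \emph{scheduled network} consists of a finite acyclic directed graph $(V,E)$, possibly with parallel links, an input node $\vin$, an output node $\vout$, weights $W\colon E\to\mathbb R$, and a scheduling $\eta\colon E\to\{1,\dots,\Pi\}$. Link $e$ transmits in slot $\eta(e)$ of every frame. A slot lasts $\Delta$ and a frame lasts $T=\Pi\Delta$.
\end{definition}

We discard links of weight zero and links on no path from $\vin$ to $\vout$, so the weights also determine the routing. Links entering $\vout$ are called \emph{last}. We write $e\to e'$ if the head of $e$ is the tail of $e'$. In that case $\delta(e,e')=0$ if $\eta(e)<\eta(e')$, and $\delta(e,e')=1$ otherwise.

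In frame $k$ the value $x_e(k)$ is sent on $e$, and $\hat x_e(k)=\xi_e(k)x_e(k)$ is received, where $\xi_e(k)$ is a random \emph{multiplier}. If $e$ leaves $\vin$ then $x_e(k)=W(e)u(k)$, where $u$ is the input. The other links and the output $\hat u$ obey
\begin{equation}\label{eqDyn}
x_{e'}(k)=W(e')\sum_{e\to e'}\hat x_e\big(k-\delta(e,e')\big),\qquad
\hat u(k+1)=\sum_{e\text{ last}}\hat x_e(k).
\end{equation}
All signals vanish for $k<0$. When $\xi\equiv1$, the transfer function from $u$ to $\hat u$ is
\[
G(z)=\sum_\rho W(\rho)z^{-d(\rho)}=\sum_d\gamma(d)z^{-d}.
\]
Here $\rho$ runs over the paths from $\vin$ to $\vout$, $W(\rho)$ is the product of the weights on $\rho$, and the \emph{delay} $d(\rho)$ is one plus the sum of $\delta$ along $\rho$. Still for $\xi\equiv1$, we denote by $H_{ee'}$ and $H_e$ the transfer functions from a signal added to $\hat x_e$ to $x_{e'}$ and to $\hat u$.

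The plant is the SISO system $\dot x_p=A_px_p+B_p\hat u$, $y=C_px_p$. It is sampled once per frame, and its input is held between samples. The \emph{controllability network} carries the command $u$ to the actuator. The \emph{observability network} carries $y$ to the controller, which receives $\hat y$. For a random sequence $s$ we put $\|s\|^2=\sum_k\E|s(k)|^2$.

\begin{definition}
The MCN is \emph{stable} if, with zero reference, $\|x_p\|+\|u\|<\infty$ for every initial state of the plant.
\end{definition}

In the negative results, $u(k)$ may be any measurable function of $x_p(0),\dots,x_p(k)$ and of random variables independent of the multipliers of the controllability network. This covers nonlinear and time-varying controllers, and every observability network.

\section{Noise model of communication links}\label{secNoise}

The multipliers of both networks are independent over links and frames, with mean $1$ and variance $\sigma^2>0$. Packet losses correspond to $\xi_e(k)=0$ with probability $p$ and $\xi_e(k)=1/(1-p)$ otherwise. Then $\sigma^2=p/(1-p)$, and the normalization only rescales the weights. Fading gains unknown to the relays are covered as well.

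An input is \emph{admissible} if it has finite second moments and, for each $k$, the multipliers of frames $k,k+1,\dots$ are independent of the collection formed by $u(0),\dots,u(k)$ and the earlier multipliers. Inputs generated by feedback have this independence property.

For a causal filter $F$, let $|F|_1$ and $|F|_2$ be the $\ell^1$ and $\ell^2$ norms of its impulse response. The symbol $\|s\|_*^2$ stands for either $\sum_{k\le k_0}\E|s(k)|^2$ or $\max_{k\le k_0}\E|s(k)|^2$. Every statement about it holds for both choices, uniformly in $k_0$.

\begin{lemma}\label{lemNoise}
For an admissible input, the variables $\nu_e(k)=(\xi_e(k)-1)x_e(k)$ are pairwise orthogonal and $\E\nu_e(k)^2=\sigma^2\E x_e(k)^2$. Moreover
\begin{equation}\label{eqDecomp}
\hat u=Gu+\nu,\qquad \nu=\sum_eH_e\nu_e,
\end{equation}
and for all causal filters $F,F_e$,
\begin{equation}\label{eqFilter}
\|Fu\|_*\le|F|_1\|u\|_*,\qquad
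\Big\|\sum_eF_e\nu_e\Big\|_*^2\le\sigma^2\sum_e|F_e|_2^2\|x_e\|_*^2 .
\end{equation}
\end{lemma}
\begin{proof}
Order the transmissions by frame and slot, breaking ties arbitrarily. The multiplier $\xi_e(k)$ is independent of $x_e(k)$ together with the preceding noise variables. This gives finite second moments by induction, the variance formula, and orthogonality. Substituting $\hat x_e=x_e+\nu_e$ in \eqref{eqDyn} gives \eqref{eqDecomp}. The bounds \eqref{eqFilter} follow from Minkowski's inequality and from orthogonality.
\end{proof}

\begin{example}\label{exMechanism}
A single route of $l$ links with unit weights multiplies the mean square of its input by $(1+\sigma^2)^l$, because each link distorts the noise of the previous ones. Consider now two routes merged with weights $\frac12$. If both have delay one, $G=z^{-1}$. If their delays are one and two, $G=(z^{-1}+z^{-2})/2$. The second filter passes slow signals equally well, but it halves the power of incoming white noise. The question is whether such filtering can remove noise as fast as the links create it.
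\end{example}

The next lemma relates amplification in the controllability network to stabilizability. Put
\[
\mathcal E=\sum_{e\text{ last}}\|x_e\|^2,\qquad d_0=\min_\rho d(\rho).
\]
If there are $q$ last links, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqOutEnergy}
\|\hat u\|^2\le q(1+\sigma^2)\,\mathcal E.
\end{equation}

\begin{lemma}\label{lemNecessary}
Suppose that the MCN is stable and that $e^{A_pT}$ has an eigenvalue $\lambda$ with $|\lambda|>1$. Then for some initial state $0<\mathcal E<\infty$ and
\[
\sigma^2(1-|\lambda|^{-2})\,\mathcal E\le\min\big\{|G(\lambda)|^2\|u\|^2,\ |\lambda|^{-2d_0}\|\hat u\|^2\big\}.
\]
\end{lemma}
\begin{proof}
A left eigenvector gives a mode $\zeta(k+1)=\lambda\zeta(k)+\beta\hat u(k)$. Choose the initial state so that $\zeta(0)\ne0$. Stability forces $\beta\neq0$ and $\mathcal E>0$. Also $\mathcal E<\infty$, because $\|u\|<\infty$ and the graph is finite and acyclic.

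Fix a last link $e$ and a frame $k$, and let $Y=\nu_e(k)$. The sequence $\E[Y\zeta(j)]$ is bounded and vanishes at $j=0$. Hence $\sum_j\lambda^{-j}\E[Y\hat u(j)]=0$. Put $\bar u(j)=\E[Yu(j)]$, which vanishes for $j\le k$. By Lemma \ref{lemNoise},
\[
\E[Y\hat u(j)]=(G\bar u)(j)+\mathbf 1_{\{j=k+1\}}\E Y^2 .
\]
Consequently
\[
-\E Y^2=G(\lambda)\sum_{j>k}\lambda^{k+1-j}\E[Yu(j)]=\sum_{j>k+d_0}\lambda^{k+1-j}\E[Y\hat u(j)].
\]
When $\E Y^2>0$, the first equality and Cauchy--Schwarz give
\[
(1-|\lambda|^{-2})\,\E Y^2\le|G(\lambda)|^2\sum_j\frac{\E[Yu(j)]^2}{\E Y^2}.
\]
Summing over $(e,k)$ and applying Bessel's inequality to each $u(j)$ proves the first bound. The second equality gives the other bound in the same way.
\end{proof}

\section{Co-design problem}\label{secCoDesign}

The grid $\Ln$ has nodes $(i,j)\in\{0,\dots,n\}^2$ and links from $(i,j)$ to $(i+1,j)$ and $(i,j+1)$. Its input is $(0,0)$ and its output is $(n,n)$. Node $(i,j)$ has \emph{layer} $i+j$ and \emph{offset} $i-j$. The layer $l(e)$ of a link is that of its tail. A path has $2n$ links and crosses at most $\Pi$ of them per frame, so
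\[
d_0T\ge\tau:=2n\Delta .
\]
The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

\begin{problem}\label{probMain}
For fixed $\sigma$ and large $n$, design scheduling, weights and controller on $\Ln$ so that the MCN is stable and responds like a lossless loop with network latency close to $\tau$. Determine how unstable the plant may be.
\end{problem}

\subsection{Limits of single-delay, narrow and periodic designs}

We first rule out the most natural candidates.

\begin{theorem}\label{thmConverse}
Let $\sigma>0$ be arbitrary. Suppose that the MCN is stable and that the plant has a pole of real part $\alpha>0$. Then
\[
1-e^{-2\alpha\Delta}\le Ce^{-cn}
\]
whenever the controllability network is of one of the following types.
\begin{itemize}
\item[(i)] All paths from $\vin$ to $\vout$ have the same delay. The nodes lie in the plane, and each unit square contains the tails of at most $K$ links. In the maximum norm, the links have length at most $1$ and $\vout$ is at distance at least $n$ from $\vin$. The constants depend only on $K$ and $\sigma$.
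\item[(ii)] The graph is $\Ln$, and at most $w$ links per layer have nonzero weight. The constants depend only on $w$, $\Pi$ and $\sigma$.
\item[(iii)] The graph is $\Ln$, and slots and weights come from a fixed doubly periodic pattern on $\Z^2$ with positive weights. The constants depend only on the pattern and on $\sigma$.
\end{itemize}
In (i) and (ii) the weights may have either sign.
\end{theorem}
\begin{proof}
The sampled pole satisfies $|\lambda|\ge e^{\alpha\Delta}$. By Lemma \ref{lemNecessary} it suffices to prove, for large $n$, that
\begin{equation}\label{eqGoal}
\mathcal E\ge ce^{cn}|G(\lambda)|^2\|u\|^2 .
\end{equation}

\emph{Case (i).} Let $d$ be the common delay. All paths through a link $e$ reach it after the same number $d_e$ of frames, since they can be given a common continuation. Hence $\hat u(k+d)=Z_ku(k)$, where
\[
Z_k=\sum_\rho W(\rho)\prod_{e\in\rho}\xi_e(k+d_e)
\]
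is independent of $u(k)$. For $S\subseteq E$ let $\mu(S)=\sum_{\rho\supseteq S}W(\rho)$. Expanding in the variables $\xi_e-1$ gives
\[
\E Z_k^2=\sum_S\sigma^{2|S|}\mu(S)^2,\qquad |G(\lambda)|\le|\mu(\emptyset)| .
\]
Let $S$ be contained in a path, and let $v$ be the head of its final link, with $v=\vin$ if $S=\emptyset$. Take an integer $j\ge0$ smaller than the distance from $v$ to $\vout$. Let $\Gamma_j$ be the set of links that are reachable from $v$ and have exactly one endpoint within distance $j$ of $v$. These sets are disjoint, and $|\Gamma_j|\le CK(j+1)$.

After $v$, every path containing $S$ crosses $\Gamma_j$ outwards once more than inwards. Thus $\mu(S)=\sum_{e\in\Gamma_j}\pm\mu(S\cup\{e\})$. Fix $m$ such that $\sigma^2\sum_{j=1}^m(CKj)^{-1}\ge2$. If $v$ is at distance at least $m$ from $\vout$, Cauchy--Schwarz yields
\[
\sigma^2\sum_{j<m}\sum_{e\in\Gamma_j}\mu(S\cup\{e\})^2\ge2\mu(S)^2 .
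\]
The head of each added link is within distance $m$ of $v$, and distinct pairs $(S,e)$ give distinct sets. Starting from $S=\emptyset$ we can therefore iterate $\lfloor n/m\rfloor$ times. This gives $\E Z_k^2\ge2^{\lfloor n/m\rfloor}\mu(\emptyset)^2$, and \eqref{eqGoal} follows from \eqref{eqOutEnergy}.

\emph{An inequality for cases (ii) and (iii).} Fix an integer $m$, and let $2n-m>(m+1)\Pi$. For a link $e'$ of layer $l\ge1$ put $l_0=\max(l-m,0)$. Then
\[
x_{e'}=\sum_{l(e)=l_0}H_{ee'}x_e+\sum_{l_0\le l(e)<l}H_{ee'}\nu_e .
\]
At frame $k$ the right side involves only frames $k-m,\dots,k$. A multiplier in the second sum can affect a value sent in layer $l_0$ only by going around the feedback loop. That takes at least $2n-m$ slots, more than these frames contain. The two sums are therefore orthogonal, and
\begin{equation}\label{eqLocal}
\|x_{e'}\|^2\ge\sigma^2\sum_{l_0\le l(e)<l}|H_{ee'}|_2^2\,\|x_e\|^2 .
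\end{equation}
Suppose that we have a set of links $E'$, a layer $l_*$ and a function $\phi\ge0$ such that
\begin{equation}\label{eqHarmonic}
\sum_{e'\in E',\ l(e')=l(e)+j}\phi(e')^2|H_{ee'}|_2^2\ge\frac{c_1}{j}\,\phi(e)^2
\end{equation}
for $e\in E'$ and $1\le j\le\min(m,l_*-l(e))$, with $c_1>0$ independent of $m$ and $n$. Let $f_l$ be the sum of $\phi(e)^2\|x_e\|^2$ over the links of $E'$ in layer $l$. By \eqref{eqLocal},
\[
f_l\ge\sigma^2c_1\sum_{j=1}^{\min(m,l)}\frac{f_{l-j}}j\qquad(1\le l\le l_*).
\]
Choose $m$ with $\sigma^2c_1\sum_{j\le m}1/j\ge2$. The term $j=1$ gives $f_l\ge cf_0$ for $l<m$, and induction then gives
\begin{equation}\label{eqGrowth}
f_{l_*}\ge c\,2^{\lfloor l_*/m\rfloor}f_0 .
\end{equation}

\emph{Case (ii).} Take $E'=E$, $l_*=2n-1$ and $\phi(e)=|H_e(\lambda)|$. We have $H_e=\sum_{l(e')=l(e)+j}H_{ee'}H_{e'}$. This sum has at most $w$ terms, and each $H_{ee'}$ is a polynomial of degree at most $j$ in $z^{-1}$. Cauchy--Schwarz gives \eqref{eqHarmonic} with $c_1=1/(2w)$. Since $f_0\ge|G(\lambda)|^2\|u\|^2/2$ and $f_{l_*}\le\mathcal E$, we obtain \eqref{eqGoal}.

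\emph{Case (iii).} Let $\epsilon(e)=\pm1$ be the change of offset along $e$. Modulo the periods, the entries $W(e')\exp(\theta\epsilon(e'))$ for $e\to e'$ define a finite irreducible nonnegative matrix. Its Perron root tends to infinity as $\theta\to\pm\infty$. Fix $\theta$ minimizing this root, and let $\varrho$ be the root and $\phi_0$ a positive right eigenvector. With $o(e)$ the offset of the head of $e$, put
\[
\phi(e)=\varrho^{-l(e)}\exp(\theta o(e))\,\phi_0(e).
\]
The numbers $W(e')\phi(e')/\phi(e)$ are the transition probabilities of a Markov chain on the links of $\Z^2$. The coefficient of $z^{-d}$ in $H_{ee'}\phi(e')/\phi(e)$ is the probability of reaching $e'$ from $e$ with delay $d$. In particular $H_{ee'}(1)\le\phi(e)/\phi(e')$, so $|G(\lambda)|\le G(1)\le C\varrho^{2n}$.

The change of offset and the delay over $j$ steps are additive functionals of a finite irreducible chain, so their variances are $O(j)$. The drift of the offset is the derivative in $\theta$ of the logarithm of the Perron root, which is zero. Its asymptotic variance is positive, because a straight cycle of the quotient chain has nonzero sum.

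Apply the central limit theorem for finite chains and Chebyshev's inequality. For large $j$, with probability at least $1/6$, the change of offset has a prescribed sign and both functionals are within $C\sqrt j$ of their means. This event involves at most $Cj$ pairs $(e',d)$. The squares of their probabilities therefore sum to at least $c_1/j$. For the finitely many remaining $j$, a straight path gives the same bound after reducing $c_1$.

Take $E'=\{e:|o(e)|\le m\}$ and $l_*=2n-1-m$. Prescribing the sign opposite to that of $o(e)$ keeps $e'$ in $E'$ and inside $\Ln$, so \eqref{eqHarmonic} holds. Clearly $f_0\ge c\|u\|^2$. Each link of layer $l_*$ is joined to a last link by $m$ further links of positive weight, so \eqref{eqLocal} gives $\mathcal E\ge c\varrho^{4n}f_{l_*}$. Now \eqref{eqGrowth} implies \eqref{eqGoal}.
\end{proof}

\subsection{Scheduling design}

In all three cases the obstruction is the divergence of $\sum1/j$. We now construct a scheduling for which the corresponding series is bounded by a multiple of $\sum j^{-5/4}$.

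For an integer $x\ge0$, let $a(x)=-1$ if an odd number of its base-$9$ digits belong to $\{3,4,5\}$, and $a(x)=1$ otherwise. Put $a(-1-x)=a(x)$.

\begin{definition}\label{defShear}
Let $M\ge1$ be an integer, $N=M^2$ and $b(x)=a(\lfloor x/M\rfloor)$. Node $(i,j)$ is \emph{slow} if $2N$ divides $i+j$ and $b((i-j)/2)=-1$. The \emph{shear design} on $\Ln$ has $\Pi=4$, and node $(i,j)$ transmits on its outgoing links in slot
\[
1+\big((i+j+2\cdot\mathbf 1_{\{(i,j)\text{ slow}\}})\bmod4\big).
\]
All weights are $\frac12$, and the output is divided by $\pi_n=4^{-n}\binom{2n}{n}$, so that $G(1)=1$.
\end{definition}

The output gain can be absorbed in the last links or in the plant. Adjacent nodes have slots of opposite parity, so no node sends and receives in the same slot.

Slow nodes lie in even layers and are never adjacent. For $e\to e'$, the waiting time $\eta(e')-\eta(e)+4\delta(e,e')$ is therefore $3$ if one of the two transmitters is slow, and $1$ otherwise. Summing along a path, we see that \emph{the delay between two nodes is the number of slow interior nodes, plus a constant determined by the endpoints}. For a complete path,
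\begin{equation}\label{eqDelay}
d(\rho)=\lceil n/2\rceil+\#\{\text{slow nodes of }\rho\}.
\end{equation}

The set $\{3,4,5\}$ is invariant under $t\mapsto8-t$. Hence, for $L=9^mM$ and every $q\in\Z$,
\begin{equation}\label{eqSelfSimilar}
b(Lq+x)=a(q)b(x)\quad(0\le x<L),\qquad\sum_{0\le x<L}b(x)=3^mM .
\end{equation}
An interval $J\subset\Z$ splits into at most two pieces shorter than $M$ and at most $16$ aligned blocks of each length $9^mM\le|J|$. It follows that
\begin{equation}\label{eqDiscrepancy}
\Big|\sum_{x\in J}b(x)\Big|\le C\sqrt{M|J|}.
\end{equation}

On $\ell^2(\Z)$ define
\[
(\sP f)(x)=\tfrac14f(x-1)+\tfrac12f(x)+\tfrac14f(x+1),\qquad\sQ=\sP^N,\qquad\sS_\omega=\sD_\omega\sQ,
\]
where $\sD_\omega$ is multiplication by $e^{-\mathrm i\omega(1-b)/2}$. The contraction $\sS_\omega$ describes the propagation of frequency $\omega$ through $2N$ layers, with $x$ equal to half the offset. The following estimate is the core of the paper.

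\begin{lemma}\label{lemDissipation}
There is an absolute constant $C$ such that $\|\sS_\omega^j\|\le C/(j|\omega|^{4/3})$ for all $M,j\ge1$ and $0<|\omega|\le\pi$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eqResolvent}
\|(z-\sS_\omega)f\|\ge c|\omega|^{4/3}\|f\|\qquad(|z|=1).
\end{equation}
Let $\|f\|=1$, $h=(z-\sS_\omega)f$, $\psi=\|h\|$ and $g=\sQ f$. We may assume $\psi\le\frac12$. Since $\|g\|\ge1-\psi$ and $0\le\sQ\le1$,
\[
\langle f,(1-\sQ)f\rangle\le1-\|g\|^2\le2\psi .
\]
Let $\nabla f(x)=f(x+1)-f(x)$, so that $\nabla^*\nabla=\nabla\nabla^*=4(1-\sP)$. Then $f-g=\nabla\varphi$ with $\varphi=\frac14\nabla^*\sum_{i<N}\sP^if$. On $[0,1]$ we have $N(1-t)t^{2N}\le1-t^N$ and $\sum_{i<N}t^i\le N$. The spectral theorem gives
\begin{equation}\label{eqEnergy}
\|\nabla g\|^2\le8\psi/N,\qquad\|\varphi\|^2\le N\psi/2 .
\end{equation}
The identity $zf=\sD_\omega g+h$ can be written as
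\begin{equation}\label{eqPotential}
Ug=\nabla\varphi-\bar zh,\qquad U=\bar z\sD_\omega-1=U_0+\beta b,
\end{equation}
where $U_0$ and $\beta$ are complex constants and $|\beta|=|\sin(\omega/2)|$.

Let $m\ge0$ be the least integer with $27^m|\beta|\ge1$, and put
\[
L=9^mM,\qquad\Lambda=|U_0|L+|\beta|3^mM\ge9^{-m}M .
\]
By \eqref{eqDiscrepancy}, the sum of $U$ over any interval of length at most $L$ has modulus at most $C\Lambda$.

Consider a block $I=[9Lq,9L(q+1))$ and its nine sub-blocks of length $L$. By \eqref{eqSelfSimilar}, the sum of $b$ over $[x,x+L)$ is $a(q)3^mM$ for every $x$ in the first sub-block, and $-a(q)3^mM$ for every $x$ in the fourth. So one of these two sub-blocks, say $I'$, satisfies
\[
\Big|\sum_{x\le x'<x+L}U(x')\Big|\ge\Lambda/2\qquad(x\in I').
\]
For $x\in I'$, sum \eqref{eqPotential} over $[x,x+L)$ and use summation by parts on the left side. Writing $\|\cdot\|_I$ for the $\ell^2(I)$ norm, we get
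\[
\tfrac12\Lambda|g(x)|\le C\Lambda\sqrt L\,\|\nabla g\|_I+|\varphi(x)|+|\varphi(x+L)|+\sqrt L\,\|h\|_I .
\]
Square this inequality and sum over $x\in I'$. The oscillation of $g$ on $I$ is at most $3\sqrt L\|\nabla g\|_I$, so $\|g\|_I^2\le C(\|g\|_{I'}^2+L^2\|\nabla g\|_I^2)$. Summing over all blocks $I$ and using \eqref{eqEnergy},
\[
\tfrac14\le\|g\|^2\le C\big(L^2\|\nabla g\|^2+\Lambda^{-2}\|\varphi\|^2+\Lambda^{-2}L^2\psi^2\big)\le C\big(81^m\psi+81^{2m}\psi^2\big).
\]
Hence $\psi\ge c\,81^{-m}\ge c|\omega|^{4/3}$, which proves \eqref{eqResolvent}.

Now let $j\ge2$. Put $f_k=\min(k,j-k)\sS_\omega^kf$ for $0\le k\le j$, and $f_k=0$ otherwise. Parseval's identity in the index $k$ and \eqref{eqResolvent} give
\[
c|\omega|^{8/3}\sum_k\|f_k\|^2\le\sum_k\|f_{k+1}-\sS_\omega f_k\|^2\le j\|f\|^2 .
\]
Since $\sS_\omega$ is a contraction, $\sum_k\|f_k\|^2\ge cj^3\|\sS_\omega^jf\|^2$. This proves the lemma, the case $j=1$ being trivial.
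\end{proof}

Let $G_{vv'}$ be the transfer function, for $\xi\equiv1$, from the content of node $v$ to that of node $v'$, without the output gain. If the nodes are $l$ layers apart, $G_{vv'}(1)$ is zero or a binomial probability of order $l$. Therefore
\begin{equation}\label{eqBinomial}
|G_{vv'}|_1^2\le\frac1{l+1},\qquad\sum|G_{vv'}|_1^2\le\frac1{\sqrt{l+1}},\qquad\pi_n^2\ge\frac1{4n},
\end{equation}
where one of the two nodes is fixed and the sum runs over the layer of the other. For the $\ell^2$ norm the scheduling gives a summable bound.

\begin{lemma}\label{lemKernel}
With the same convention, and with absolute constants $C$ and $C_0$,
\[
\sum|G_{vv'}|_2^2\le\kappa_l:=\frac{C}{\sqrt{l+1}}\min\Big\{1,\Big(\frac N{l+1}\Big)^{3/4}\Big\},\qquad\sum_{l\ge0}\kappa_l\le C_0M .
\]
\end{lemma}
\begin{proof}
For $l\le CN$ the first bound follows from \eqref{eqBinomial}. For larger $l$, extend the design to $\Z^2$, which creates no new path between nodes of $\Ln$. Fix $v$. Up to phases, the vector $(G_{vv'}(e^{\mathrm i\omega}))_{v'}$ is obtained from a unit mass by $l$ averaging steps, interlaced with multiplications by $e^{-\mathrm i\omega}$ at the slow nodes.

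After $\lfloor l/2\rfloor$ steps its squared norm is at most $Cl^{-1/2}$, by \eqref{eqBinomial}. The remaining steps are contractions, and they contain a factor $\sS_\omega^j$ with $j\ge cl/N$. By Parseval's identity and Lemma \ref{lemDissipation},
\[
\sum_{v'}|G_{vv'}|_2^2\le\frac C{\sqrt l}\int_0^\pi\min\{1,j^{-2}\omega^{-8/3}\}\,d\omega\le\frac{C}{\sqrt l}\,j^{-3/4}.
\]
For fixed $v'$, the same argument applies to the reversed paths. Finally, the ranges $l<N$ and $l\ge N$ each contribute $O(\sqrt N)$ to $\sum\kappa_l$.
\end{proof}

Put $c_0=1/(2C_0)$. From now on the constants may depend on $M$.

\begin{proposition}\label{propChannel}
Let $M\sigma^2\le c_0$. In the shear design, $\gamma$ is a probability distribution supported in $[1,2n]$, and
\begin{equation}\label{eqSpread}
\sum_d\gamma(d)\,\Big|d-\frac n2\big(1+M^{-2}\big)\Big|\le Cn^{3/4}.
\end{equation}
For every admissible input and every causal filter $F$, the output and the noise in \eqref{eqDecomp} satisfy
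\begin{equation}\label{eqChannel}
\|\hat u\|_*\le C\|u\|_*,\qquad\|F\nu\|_*^2\le C\sqrt n\,|F|_2^2\,\|u\|_*^2 .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Signal levels.} Let $X_v(k)$ be the sum held by node $v$ at its slot of frame $k$, with $X_{\vin}=u$ and $X_{\vout}=\pi_n\hat u$. The links leaving $v$ carry $X_v/2$. By Lemma \ref{lemNoise},
\[
\|X_v\|_*^2\le2|G_{\vin v}|_1^2\|u\|_*^2+\frac{\sigma^2}2\sum_{(v',v'')\in E}|G_{v''v}|_2^2\,\|X_{v'}\|_*^2 .
\]
Let $m_l$ and $s_l$ be the maximum and the sum of $\|X_v\|_*^2$ over layer $l$. Put $\theta_0=0$ and $\theta_l=\sigma^2\kappa_{l-1}$ for $l\ge1$. In-degrees and out-degrees are at most two, so \eqref{eqBinomial} and Lemma \ref{lemKernel} give
\[
m_l\le\frac{2\|u\|_*^2}{l+1}+(\theta*m)_l,\qquad s_l\le\frac{2\|u\|_*^2}{\sqrt{l+1}}+(\theta*s)_l .
\]
Here $\sum\theta_l\le\frac12$ and $\theta_l\le Cl^{-5/4}$. If $j$ positive integers sum to $l$, one of them is at least $l/j$. Hence $(\theta^{*j})_l\le Cj2^{-j}(j/l)^{5/4}$, and $\sum_{j\ge0}(\theta^{*j})_l\le C(l+1)^{-5/4}$. Convolution with this last sequence preserves the orders $(l+1)^{-1}$ and $(l+1)^{-1/2}$. We conclude that
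\begin{equation}\label{eqLevels}
m_l\le\frac{C\|u\|_*^2}{l+1},\qquad s_l\le\frac{C\|u\|_*^2}{\sqrt{l+1}} .
\end{equation}
The first bound in \eqref{eqChannel} follows, since $\|\hat u\|_*^2\le4n\,m_{2n}$.

\emph{Filtered noise.} By \eqref{eqFilter} and $|FH_e|_2\le|F|_2|H_e|_1$,
\[
\|F\nu\|_*^2\le\sigma^2n\,|F|_2^2\sum_{(v,v')\in E}|G_{v'\vout}|_1^2\,\|X_v\|_*^2 .
\]
By \eqref{eqBinomial}, the links of a layer $l<n$ contribute at most $2s_l/n$ to the sum. Those of a layer $l\ge n$ contribute at most $2m_l/\sqrt{2n-l}$. By \eqref{eqLevels} the total is at most $Cn^{-1/2}\|u\|_*^2$, which gives the second bound.

\emph{Delay spread.} Let $Y_t$ be the random walk with transition operator $\sP$ and $Y_0=0$. By \eqref{eqDelay}, $\gamma$ is supported in $[1,2n]$ and is the law of
\[
\lceil n/2\rceil+\tfrac12\sum_{0\le k\le n/N}\big(1-b(Y_{kN})\big)
\]
conditioned on $Y_n=0$. By \eqref{eqBinomial}, the first half of the conditioned walk has bounded density with respect to the free walk, and so does the reversed second half. It thus suffices to prove that $\E|\sum_tb(Y_t)|\le Cn^{3/4}$ for the free walk, where $t$ runs over any progression of step $N$ in $[0,n]$.

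Summing $b$ twice and using \eqref{eqDiscrepancy}, we find $g_0$ with $(\sP-1)g_0=b$ and $|\nabla g_0(x)|\le C\sqrt{|x|+1}$. The symbol of $\sum_{i<N}\sP^i$ is a trigonometric polynomial bounded below by $1$. The inverse of this operator is therefore convolution with an exponentially decaying kernel. Applying it to $g_0$ gives $g$ with $(\sQ-1)g=b$ and $|\nabla g(x)|\le C\sqrt{|x|+1}$.

Consequently $\sum_tb(Y_t)$ is a difference of two values of $g$ along the walk, minus a martingale whose increments are bounded by $C\sqrt{|Y_t|+1}$. The difference has mean modulus $O(n^{3/4})$, and the martingale has variance $O(n^{3/2})$. This proves \eqref{eqSpread}.
\end{proof}

\subsection{Controller design for the shear scheduling}

Let $\tau'=(1+M^{-2})\tau$. Consider a finite-dimensional strictly proper controller
\[
\dot x_c=A_cx_c+B_c(r-\hat y),\qquad u=C_cx_c,
\]
with a step reference of amplitude $r$. The \emph{ideal loop} is the continuous-time loop in which each network is replaced by a pure delay $\tau'$. Its state $s^\circ=(x_p,x_c)$ satisfies
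\begin{equation}\label{eqIdeal}
\dot s^\circ(t)=A_0s^\circ(t)+A_1s^\circ(t-\tau')+B_0r,\qquad s^\circ(t)=0\quad(t<0),
\end{equation}
where
\[
A_0=\begin{pmatrix}A_p&0\\0&A_c\end{pmatrix},\qquad
A_1=\begin{pmatrix}0&B_pC_c\\-B_cC_p&0\end{pmatrix},\qquad
B_0=\begin{pmatrix}0\\B_c\end{pmatrix}.
\]
In the MCN we use the zero-order-hold discretization of the same controller. We denote by $s(k)$ the joint state of plant and controller, with $s(0)=s^\circ(0)$.

\begin{theorem}\label{thmMain}
Let $M\sigma^2\le c_0$. Fix $\tau>0$, a plant and a controller for which the ideal loop is exponentially stable. Let both networks be $\Ln$ with the shear design and $\Delta=\tau/(2n)$. Then for all sufficiently large $n$ the MCN is stable and
\[
\sup_{k\ge0}\ \E|s(k)-s^\circ(kT)|^2\le\frac{C}{\sqrt n}\big(|s(0)|^2+r^2\big).
\]
If $r=0$, then also
\[
T\sum_{k\ge0}\E|s(k)-s^\circ(kT)|^2\le\frac C{\sqrt n}\,|s(0)|^2 .
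\]
The constant depends only on $M$, $\tau$, the plant and the controller.
\end{theorem}
\begin{proof}
Here $T=2\tau/n$. By Proposition \ref{propChannel}, all network delays $dT$ are at most $4\tau$, and
\begin{equation}\label{eqSpreadTime}
\sum_d\gamma(d)\big(T+|dT-\tau'|\big)\le Cn^{-1/4}.
\end{equation}
Let $\Psi=\int_0^Te^{A_0t}dt$, and let $\nu_{\mathcal R},\nu_{\mathcal O}$ be the noises \eqref{eqDecomp} of the controllability and observability networks. Then
\begin{equation}\label{eqSampled}
s(k+1)=e^{A_0T}s(k)+\Psi\left(A_1(Gs)(k)+B_0r+\begin{pmatrix}B_p\nu_{\mathcal R}(k)\\-B_c\nu_{\mathcal O}(k)\end{pmatrix}\right).
\end{equation}

\emph{Step 1: stability without noise, uniformly in $n$.} Consider a solution of the homogeneous recursion whose history on the time interval $[-4\tau,0]$ is bounded by $1$. By induction, $|s(k)|\le e^{CkT}$ and $|s(k+1)-s(k)|\le CTe^{CkT}$ for $k\ge0$. Fix $t_1>8\tau$. By \eqref{eqSpreadTime}, the piecewise linear interpolation of $s$ solves the homogeneous equation \eqref{eqIdeal} on $[4\tau,t_1]$ up to an error $O(n^{-1/4})$. By Gronwall's inequality, it stays within $O(n^{-1/4})$ of the exact solution that agrees with it on $[0,4\tau]$.

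By exponential stability we can choose $t_1\in2\tau\mathbb N$, independently of $n$ and of the history, so that this exact solution is bounded by $\frac14$ on $[t_1-4\tau,t_1]$. For large $n$, the maximum of the history is therefore halved in time $t_1$. Hence the fundamental solution of the recursion satisfies $|\Phi_k|\le Ce^{-ckT}$.

\emph{Step 2: the noiseless response.} Let $\bar s$ solve \eqref{eqSampled} without noise. The derivative of $s^\circ$ decays exponentially, so the total variation of $s^\circ$ on $\mathbb R$ is at most $C(|s(0)|+|r|)$. The samples $s^\circ(kT)$ satisfy the recursion of $\bar s$ up to residuals $\varepsilon_k$ with
\[
|\varepsilon_k|\le C\sum_d\gamma(d)\int_0^T\big|s^\circ(kT+t-\tau')-s^\circ(kT-dT)\big|\,dt .
\]
The two arguments differ by at most $T+|dT-\tau'|$. The bound on the total variation and \eqref{eqSpreadTime} give $\sum_k|\varepsilon_k|\le Cn^{-1/4}(|s(0)|+|r|)$. Since $\sup_k|\Phi_k|$ and $T\sum_k|\Phi_k|^2$ are bounded, Young's inequality proves both estimates of the theorem for $\bar s$ in place of $s$.

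\emph{Step 3: the noise.} The difference $s-\bar s$ is obtained from $\nu_{\mathcal R}$ and $\nu_{\mathcal O}$ through filters with impulse responses bounded by $CTe^{-ckT}$. Their squared $\ell^2$ norms are at most $C/n$. The inputs of both networks are admissible and are fixed linear functions of $s$. Hence \eqref{eqChannel} gives
\[
\|s-\bar s\|_*^2\le Cn^{-1/2}\|s\|_*^2 .
\]
The norms are finite, since the horizon is finite. For large $n$ it follows that $\|s\|_*\le2\|\bar s\|_*$, and so $\|s-\bar s\|_*^2\le Cn^{-1/2}\|\bar s\|_*^2$. Let the horizon tend to infinity, for each of the two choices of $\|\cdot\|_*$, and combine with Step 2. This proves both estimates, and the second implies stability.
\end{proof}

\begin{remark}
For packet losses with $p/(1-p)\le c_0$, the choice $M=\lfloor c_0/\sigma^2\rfloor$ gives $\tau'=(1+O(p^2))\tau$. A single route with ideal immediate retransmissions has mean latency $\tau/(1-p)$, which is larger for small $p$. By Theorem \ref{thmConverse}(iii), with the same weights and any fixed spatially periodic scheduling, no fixed plant with a pole in the open right half-plane can be stabilized for large $n$ in this regime.
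\end{remark}

It remains to answer the second part of Problem \ref{probMain}. In the next theorem $\Delta$ is arbitrary, and in particular may be kept fixed as $n$ grows.

\begin{theorem}\label{thmPole}
Let $M\sigma^2\le c_0$. Let $\alpha_n$ be the supremum of the values $\alpha$ for which the plant $\dot y=\alpha y+\hat u$ can be stabilized over two copies of $\Ln$, with any frame length, scheduling, weights and controller. For all sufficiently large $n$,
\[
\frac{\log n}{9\tau'}\le\alpha_n\le\frac{\log n+C}{2\tau},
\]
where $C$ depends only on $\sigma$. The lower bound is achieved by the shear design with an LTI controller. Thus $\alpha_n=\Theta\big((\log n)/(n\Delta)\big)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} The second bound of Lemma \ref{lemNecessary}, together with \eqref{eqOutEnergy} and $d_0T\ge\tau$, gives
\[
(1-e^{-2\alpha\Delta})\,e^{2\alpha\tau}\le2(1+\sigma^{-2}).
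\]
If $\alpha\tau\ge1$, the first factor is at least $1/(2n)$, and the bound follows.

\emph{Lower bound.} Let $\alpha\tau'=\frac19\log n$, $\lambda=e^{\alpha T}$ and $\beta=\lambda-1/\lambda$, so that $\lambda-1=O((\log n)/n)$. After rescaling the input, the sampled plant is $P(z)=\beta/(z-\lambda)$. Define
\[
R(z)=\frac{\beta^2}{G(\lambda)^2(z-1/\lambda)^2},\qquad u=-\frac{R}{P\,(1-RG^2)}\,\hat y .
\]
The closed-loop transfer functions from $(\nu_{\mathcal R},\nu_{\mathcal O})$ to $(y,u)$ are
\[
P(1-RG^2),\qquad-RG\ \ \text{(twice)},\qquad-R/P .
\]
They are all stable, because $R(\lambda)G(\lambda)^2=1$. The initial state acts as an impulse at the plant input, so the noiseless response is square summable.

On the unit circle we have $|G|\le1$, $|P|\le2$ and $|R|=\lambda^2|P|^2/G(\lambda)^2$. Each of the transfer functions is thus bounded by $C|P|/G(\lambda)^2$. The mean of $|P|^2$ over the circle is $1-\lambda^{-2}=O((\log n)/n)$. Jensen's inequality and \eqref{eqSpread} give $G(\lambda)\ge ce^{-\alpha\tau'}=cn^{-1/9}$.

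By \eqref{eqChannel}, the squared gain from $(y,u)$ to its noise-driven part is at most
\[
C\sqrt n\cdot\frac{\log n}n\cdot n^{4/9}=Cn^{-1/18}\log n .
\]
This tends to zero, and stability follows as in Step 3 of the proof of Theorem \ref{thmMain}.
\end{proof}

\begin{remark}
Larger loss probabilities and interference of bounded range cost only a constant factor in latency. Split every slot into a fixed number of sub-slots. Averaging $h$ independent repetitions of each transmission replaces $\sigma^2$ by $\sigma^2/h$, and a periodic coloring of the links separates interfering transmissions. Adjacent nodes have different slots, so the function $\delta$ and the dynamics \eqref{eqDyn} are unchanged. Proposition \ref{propChannel} then applies for any $p<1$. Bounded repetition does not rescue single-delay designs, because Theorem \ref{thmConverse}(i) allows parallel links.
\end{remark}

\section{Conclusions}

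Fixed linear relays can close a control loop across an arbitrarily large lossy planar grid, and the scheduling determines whether they do. For small loss probability, an explicit aperiodic scheduling reproduces a lossless loop of nearly minimal latency and attains the optimal order of the stabilizable pole for first-order plants. Single-delay designs, designs of bounded width and frame length, and periodic designs with positive weights are exponentially worse.

The results are asymptotic, and we have not optimized the threshold $c_0$. They assume independent losses and real-valued packets, so the data rate constraints of \cite{SDD} are not included. The negative results do not apply to relays that react to a detected loss. The smallest possible latency overhead, and the smallest number of relays that a scalable design needs, remain open.

\begin{thebibliography}{99}\small
\bibitem{Allegra} N. Allegra, B. Bamieh, P. Mitra and C. Sire. Phase transitions in distributed control systems with multiplicative noise. arXiv:1610.00653, 2016.
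\bibitem{Alur} R. Alur, A. D'Innocenzo, K.H. Johansson, G.J. Pappas and G. Weiss. Compositional modeling and analysis of multi-hop control networks. \emph{IEEE Trans. Automat. Control}, 56, 2011.
\bibitem{AKG} M. Athans, R. Ku and S.B. Gershwin. The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty. \emph{IEEE Trans. Automat. Control}, 22, 1977.
\bibitem{Bamieh} B. Bamieh, M.R. Jovanovi\'c, P. Mitra and S. Patterson. Coherence in large-scale networks: dimension-dependent limitations of local feedback. \emph{IEEE Trans. Automat. Control}, 57, 2012.
\bibitem{BPP} I. Benjamini, R. Pemantle and Y. Peres. Unpredictable paths and percolation. \emph{Ann. Probab.}, 26, 1998.
\bibitem{Bolthausen} E. Bolthausen. A note on the diffusion of directed polymers in a random environment. \emph{Comm. Math. Phys.}, 123, 1989.
\bibitem{CCW} M. Colombo, M. Coti Zelati and K. Widmayer. Mixing and diffusion for rough shear flows. arXiv:2009.12268, 2020.
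\bibitem{DDS} M.D. Di Benedetto, A. D'Innocenzo and E. Serra. Fault tolerant stabilizability of multi-hop control networks. arXiv:1103.4340, 2011.
\bibitem{DiGirolamo} G.D. Di Girolamo, A. D'Innocenzo and M.D. Di Benedetto. Co-design of controller and routing redundancy over a wireless network. arXiv:1508.05217, 2015.
\bibitem{Elia} N. Elia. Remote stabilization over fading channels. \emph{Systems Control Lett.}, 54, 2005.
\bibitem{Elias} P. Elias. Networks of Gaussian channels with applications to feedback systems. \emph{IEEE Trans. Inform. Theory}, 13, 1967.
\bibitem{Gupta} V. Gupta, A.F. Dana, J.P. Hespanha, R.M. Murray and B. Hassibi. Data transmission over networks for estimation and control. \emph{IEEE Trans. Automat. Control}, 54, 2009.
\bibitem{JM} P. Jiradilok and E. Mossel. Gaussian broadcast on grids. arXiv:2402.11990, 2024.
\bibitem{MMP} A. Makur, E. Mossel and Y. Polyanskiy. Broadcasting on two-dimensional regular grids. \emph{IEEE Trans. Inform. Theory}, 68, 2022.
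\bibitem{MdM} G. Matheron and G. de Marsily. Is transport in porous media always diffusive? A counterexample. \emph{Water Resour. Res.}, 16, 1980.
\bibitem{NW} C.St.J.A. Nash-Williams. Random walk and electric currents in networks. \emph{Proc. Cambridge Philos. Soc.}, 55, 1959.
\bibitem{Pajic} M. Pajic, S. Sundaram, G.J. Pappas and R. Mangharam. The wireless control network: a new approach for control over networks. \emph{IEEE Trans. Automat. Control}, 56, 2011.
\bibitem{SDD} F. Smarra, A. D'Innocenzo and M.D. Di Benedetto. Optimal co-design of control, scheduling and routing in multi-hop control networks. arXiv:1208.5604, 2012.
\bibitem{SDD15} F. Smarra, A. D'Innocenzo and M.D. Di Benedetto. Approximation methods for optimal network coding in a multi-hop control network with packet losses. \emph{European Control Conference}, 2015.
\bibitem{SDD17} F. Smarra, M.D. Di Benedetto and A. D'Innocenzo. A sub-optimal method for routing redundancy design over lossy networks. \emph{IFAC World Congress}, 2017.
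\bibitem{Wei} D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. \emph{Sci. China Math.}, 64, 2021.
\end{thebibliography}

\end{document}
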